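# Identifying Partitions from Long Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem, introduced by Buchholz, of identifying hidden token classes from their interactions. Each of $I$ slots has $N\ge IK^2$ tokens in $K$ classes of nearly equal size, and an unknown function that distinguishes the classes is observed at uniformly random inputs. We ask how many samples are needed, for the worst such function, until only the true partition is compatible with the data. For $K\ge3$ the answer is $K^{I-1}\big(N+\sqrt{N(K-1)^I}\big)$, up to a factor polynomial in $I\ln N$. The second term comes from wrong partitions that merge most classes and use the freed classes to memorize the data. For fixed $K$ and $N$ subexponential in $I$, the exact exponential growth rate in $I$ is $K\sqrt{K-1}$ for $K\ge3$ and $\sqrt{32/7}$ for $K=2$. In contrast, $O(IK^{I-1}N\ln N)$ samples exclude all wrong partitions whose classes also have nearly equal size.

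## 1 Introduction

Language models learn that two tokens are interchangeable only by seeing them in context. Buchholz [3] isolated this mechanism in a simple model. A sample consists of $I$ tokens, and its label depends only on their hidden classes. The partition is *identified* once no other partition into at most $K$ classes per slot can explain the labels.

For random partitions and $N\ge N_0(I,K,\eta)$, it is shown in [3, Theorems 1 and 6] that

$$S_0=2^{2I+3}IK^IN\ln N \tag{1}$$

samples identify the partition with probability at least $1-2e^{-\eta}$. Conversely, order $K^{I-1}N\ln(N/K)$ samples can be necessary, because each token has to appear in a context that reveals its class [3, Theorem 2]. These results settle the dependence on $N$. They leave an exponential gap in $I$, and they do not quantify $N_0$. Both points matter for language, where contexts are long and the vocabulary is far from exponential in their length.

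One might expect the lower bound to be correct and the remaining factors to be artifacts of the proof. We show that there is a second obstruction, and we determine its size.

The model is a noiseless, partially observed tensor block model. Identifiability from the full mean tensor was shown in [9]. Clustering from noisy or sparse tensors was studied in [6, 8], where the aim is estimation. Technically, the closest work is that of Beretta, Harms and Koch [2] on juntas. They show that order $\varepsilon^{-1}(\sqrt{2^kH}+H)$ samples, where $H=\log\binom nk$, are necessary and sufficient to select $k$ relevant variables out of $n$ with error $\varepsilon$. Their collision estimate suggests an upper bound with growth rate $K^{3/2}$ in our setting, and Lemma 3 below is a cell-by-cell version of it. Their lower bounds apply to every estimator. Such bounds cannot give our second term, because estimation turns out to be easier than identification here.

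Our contributions, all for nearly equal class sizes and $N\ge IK^2$, are the following.

- For $K\ge3$ we determine the worst-case sample complexity of identification up to a factor polynomial in $I\ln N$. For $K=2$ we determine it up to a factor $e^{O(\sqrt I)}$.
- We show that (1) cannot be extended to subexponential vocabularies when $K\ge18$. For each such fixed $K$, the smallest admissible $N_0$ is $((K-1)/16)^{I+o(I)}$.
- We show that the second obstruction disappears if competing partitions must also have nearly equal classes. For $K\ge3$ it persists if they need only be balanced up to a factor of two.

**Notation.** We put $[N]=\{1,\dots,N\}$ and label classes by $\mathcal K=\{0,\dots,K-1\}$. The *mass* of a subset of $[N]^j$ is its probability under the uniform distribution. The letter $C$ denotes positive absolute constants. Appendix A lists the recurring symbols.

## 2 Setting and Motivation

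We begin with an informal example. A text consists of a query followed by $I-1$ words. Class $0$ contains filler words, and the other classes contain keywords for different topics. The text is true if it contains exactly one keyword and this keyword matches the query:

$$g_{\rm key}(k_1,\dots,k_I)=\mathbf 1\{\text{exactly one of }k_2,\dots,k_I\text{ is nonzero, and it equals }k_1\}.$$

Now consider a learner who puts all keywords into one class and uses the other $K-1$ classes to make arbitrary distinctions between fillers. This learner has lost every topic. However, the fillers now give each text one of about $(K-1)^I$ fingerprints, and labels can be memorized until fingerprints repeat. About a fraction $K^{-I}$ of the texts has exactly one keyword. The birthday paradox therefore suggests that the mistake survives about $K^I(K-1)^{I/2}$ samples.

Formally, let $I,K\ge2$, and **assume throughout that $N\ge IK^2$**. A *partition* is a tuple $\Pi=(\Pi_1,\dots,\Pi_I)$ of maps $\Pi_i:[N]\to\mathcal K$, acting coordinatewise on $[N]^I$. Its *cells* are the sets $\Pi^{-1}(\boldsymbol k)$ for $\boldsymbol k\in\mathcal K^I$. We call $\Pi$ *balanced* if

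$$\Big(1-\frac1I\Big)\frac NK\le|\Pi_i^{-1}(k)|\le\Big(1+\frac1I\Big)\frac NK\qquad\text{for all }i,k.$$

In that case a product of $I-1$ classes from different slots has mass between $e^{-1}K^{1-I}$ and $eK^{1-I}$, and every cell has mass at least $K^{-I}/4$. By the Chernoff bound, a uniformly random partition is balanced except with probability at most $2IKe^{-N/(3KI^2)}$.

A function $g:\mathcal K^I\to\mathbb R$ is *separating* if any two classes of a slot give different values of $g$ for some choice of classes in the other slots. This is condition (2) of [3]. We observe $S$ independent uniform points of $[N]^I$ together with their labels under $f=g\circ\Pi$.

A partition $\Pi'$ is *compatible* with the data if $g'\circ\Pi'$ reproduces all labels for some $g'$. Equivalently, there is no *conflict*, meaning two samples with different labels in one cell of $\Pi'$. We call $\Pi'$ *wrong* unless it arises from $\Pi$ by permuting the class labels within each slot. As in [3, Theorem 6], the data *identify* $\Pi$ if no wrong partition is compatible.

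The probability of identification is nondecreasing in $S$. Let $S^*(\Pi,g)$ be the smallest $S$ for which it is at least $1/2$, and set

$$S^*(N,K,I)=\max\{S^*(\Pi,g):\ \Pi\text{ balanced},\ g\text{ separating}\}.$$

## 3 Information-Theoretic Analysis

Our main result covers long contexts and large numbers of classes at the same time.

**Theorem 1.** *Let $K\ge3$, $I\ge2$, $N\ge IK^2$, and $\Sigma=K^{I-1}\big(N+\sqrt{N(K-1)^I}\big)$. Then*

$$\frac{\Sigma}{C\,(I\ln N)^{5/2}}\le S^*(N,K,I)\le C\,I\ln(N)\,\Sigma .$$

The second term of $\Sigma$ dominates until $N$ reaches $(K-1)^I$. It is already visible for three slots. If $I=3$ and $N=3K^2$, then $S^*=N^{9/4+o(1)}$, whereas the lower bound of [3] has order $N^2\ln N$.

The next result shows how far from the truth a compatible partition can be.

**Theorem 2.** *Let $K\ge3$, $N\ge IK^2$, $g=g_{\rm key}$, and let $\Pi$ be balanced. Suppose that $0<\varepsilon\le1$ and*

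$$S\le\frac\varepsilon7\sqrt{N/I}\,\big(K\sqrt{K-1}\big)^{I-2}.$$

*Then, with probability at least $1-\varepsilon^2$, some compatible partition merges all of the classes $1,\dots,K-1$ in every slot except possibly the first.*

Since $K\sqrt{K-1}>4K$ for $K\ge18$, this limits the range in which (1) can hold.

**Corollary 1.** *Fix $K\ge18$ and $\eta\ge1$. Let $N_0(I)$ be the smallest integer with the following property. For all $N\ge N_0(I)$ and all separating $g$, a uniformly random partition is identified by $\lceil S_0\rceil$ samples with probability at least $1-2e^{-\eta}$. Then $N_0(I)^{1/I}\to(K-1)/16$ as $I\to\infty$.*

For $K=2$, merging the keywords frees no class, so the construction gives nothing. Identification is nevertheless harder than the bound of [3] indicates. Define

$$\gamma(\theta)=\min_{0\le x\le1}\big[x(1+x)^\theta+(1-x)^{1+\theta}\big],\qquad U(N)=\max_{0\le\theta\le1}\big(N\gamma(\theta)^{-I}\big)^{1/(1+\theta)}. \tag{2}$$

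**Theorem 3.** *For $I\ge2$ and $N\ge4I$,*

$$e^{-C\sqrt I}\le\frac{S^*(N,2,I)}{2^I\,(N\ln N+U(N))}\le e^{C\sqrt I}.$$

*The lower bound holds for every balanced $\Pi$ and the conjunction $g(\boldsymbol k)=\mathbf 1\{\boldsymbol k=\boldsymbol 0\}$.*

Together, these theorems give the exact cost of a longer context.

**Corollary 2.** *Fix $K$ and let $I\to\infty$ with $IK^2\le N\le e^{o(I)}$. Then*

$$S^*(N,K,I)^{1/I}\longrightarrow\begin{cases}\sqrt{32/7}&\text{if }K=2,\\ K\sqrt{K-1}&\text{if }K\ge3.\end{cases}$$

**Proof idea and overview.** The lower bounds for $K\ge3$ are proved in Appendix B. The fingerprint construction supplies the exponential factor. The factor $\sqrt N$ is gained by choosing part of the wrong partition after seeing the data.

For the upper bounds, in Appendix C, we must show that no wrong partition has better fingerprints. The problem factorizes over the slots and reduces to an inequality for one slot, Lemma 5. That inequality fails for $K=2$, where it pays to move a constant fraction of class $0$ into class $1$. Appendix D treats this case by exponential tilting and the Lovász local lemma. Appendix E assembles the remaining results.

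## 4 Analysis with Restricted Class Sizes

The wrong partitions above have unequal classes. We now examine what happens if such competitors are excluded.

**Theorem 4.** *Let $N\ge IK^2$.*

*(a) Let $K\ge2$, let $\Pi$ be balanced, and let $g$ be separating. If $S\ge1600\,IK^{I-1}N\ln N$, then with probability at least $1-N^{-I}$ no wrong balanced partition is compatible.*

*(b) Fix $K\ge3$, let $2K$ divide $N$, and let all classes of $\Pi$ have size $N/K$. Admit only competitors with class sizes in $[N/(2K),2N/K]$. As $I\to\infty$ with $N\le e^{o(I)}$, the number of samples needed to exclude all wrong competitors with probability $1/2$, for the worst separating $g$, is $(\sqrt2K)^{I+o(I)}$.*

**Discussion of assumptions.** Our lower bounds concern identification in the sense of [3]. They do not apply to all estimators. By part (a), a learner who searches only among balanced partitions succeeds at growth rate $K$. For fixed $K$ and subexponential $N$, finding the partition with this prior knowledge thus takes exponentially fewer samples than deducing it from the data alone. Below the identification threshold, the constraint satisfaction formulation of [3] has wrong solutions with probability greater than $1/2$.

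The restriction in part (b) is Assumption 1 of [3]. It is too weak to close the gap.

## 5 Conclusion

For balanced partitions with $N\ge IK^2$, two obstructions govern identification in the worst case. A token may miss all of its informative contexts, or a coarse partition may memorize the informative samples. For fixed $K$ and long contexts, the second dominates unless the vocabulary is exponentially large. The exact lower-order factors, the range $N<IK^2$, and the running time of learners near these thresholds remain open.

# Supplementary Material

Appendix A collects notation, and Appendices B to E contain the proofs. Appendix F states two standard probabilistic tools.

## A Overview of Notation

- True partition and competitor: $\Pi$ and $\Pi'$.
- Distance in slot $i$: $\Delta_i=\min_\pi|\{n:\pi(\Pi_i'(n))\ne\Pi_i(n)\}|$, where $\pi$ ranges over the permutations of $\mathcal K$.
- Overall distance: $\Delta=\max_i\Delta_i$. Thus $\Pi'$ is wrong exactly when $\Delta\ge1$.
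- *Context* of a point with respect to a slot: its other $I-1$ tokens.
- Threshold in the union bound: $\Lambda=3IN\ln(N)/K$.

## B Construction of Compatible Partitions

We first check that $g_{\rm key}$ is separating. Take classes $a\neq a'$ with $a\ne0$. In slot $1$ they are distinguished by setting $k_2=a$ and the remaining entries to $0$. In a slot $j\ge2$ they are distinguished by setting $k_1=a$ and the remaining entries to $0$.

We will use the following estimate twice. Cut a class of a balanced partition into $m\le K$ pieces whose sizes differ by at most one. Then every piece is nonempty and has mass at most

$$\frac{1+1/I}{Km}+\frac1N\le\frac{1+2/I}{Km}. \tag{3}$$

*Proof of Theorem 2.* In each slot $j\ge2$, define $\Pi_j'$ by merging the classes $1,\dots,K-1$ and cutting class $0$ into $K-1$ pieces as above. These maps divide the contexts of slot $1$ into cells. Call such a cell *relevant* if exactly one of its factors is a merged class. The context of every point with label $1$ lies in a relevant cell.

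Let $Q$ be the sum of the squared masses of the relevant cells. By (3),

$$Q\le(I-1)\left(\frac{(1+1/I)(1+2/I)}{K^2(K-1)}\right)^{I-2}\le e^3I\,\big(K^2(K-1)\big)^{-(I-2)}.$$

Hence $z:=S^2Q/N\le e^3\varepsilon^2/49\le\varepsilon^2/2$.

We choose $\Pi_1'$ by the acyclic graph method from perfect hashing [4]. Form a bipartite multigraph whose vertices are the tokens of slot $1$ and the relevant cells. Each sample whose context lies in a relevant cell gives an edge from its first token to that cell.

A cycle of length $2\ell$, with $\ell\ge1$, consists of distinct samples $s_1,s_1',\dots,s_\ell,s_\ell'$. Here $s_u$ and $s_u'$ share a relevant cell, and $s_u'$ and $s_{u+1}$ share their first token, with indices taken cyclically. First tokens are independent of contexts, so a given sequence has these properties with probability $(Q/N)^\ell$. The probability of a cycle is therefore at most $\sum_{\ell\ge1}z^\ell\le\varepsilon^2$.

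Suppose the graph is a forest. Working outward from a root in each tree, assign bits $\sigma(n)$ to tokens and $\tau(\boldsymbol c)$ to relevant cells so that $\sigma(n)+\tau(\boldsymbol c)$ equals the label of each edge modulo $2$. Set $\Pi_1'=\sigma$. Define $g'(k_1,\boldsymbol c)=(k_1+\tau(\boldsymbol c))\bmod2$ for relevant $\boldsymbol c$, and $g'=0$ otherwise. Then $g'\circ\Pi'$ reproduces every label. $\square$

The bound of Theorem 2 falls short of the second term of $\Sigma$ by a factor of order $K^2\sqrt I$. For large $K$ we remove the factor $K^2$ by keeping several classes for the keywords.

**Lemma 1.** *If $K\ge20I\ln N$ and $N\le K^I$, then $S^*(N,K,I)\ge K^{I-1}\sqrt{NK^I}/(CI\ln N)$.*

*Proof.* Let $\Pi$ be balanced. Let $g(\boldsymbol k)$ be the nonzero entry of $\boldsymbol k$ if there is exactly one, and $0$ otherwise. This function is separating.

Put $r=\lfloor K/I\rfloor\ge K/(2I)$. In every slot, cut class $0$ into $K-r\ge(1-1/I)K\ge2$ pieces. The other tokens will be distributed among $r$ further classes. Any partition obtained in this way is wrong. By (3), a product of $I-1$ pieces has mass at most $q=e^3K^{2-2I}$. A product of $I-1$ classes labelled $0$ has mass at most $\mu=eK^{1-I}$.

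Call a sample a *$j$-sample* if it has exactly one token outside class $0$, located in slot $j$. A conflict requires two $j$-samples, for the same $j$, with different tokens in slot $j$ and with contexts in the same product of pieces. Let $G_j$ be the graph that joins the two tokens of every such pair. It suffices to colour each $G_j$ properly with $r$ colours.

Put $L=5\ln N$ and fix a vertex $n$ of $G_j$. By Fact 1, the number $d$ of $j$-samples with token $n$ is at most $6S\mu/N+L$, except with probability $2^{-L}$. Condition on all samples that have token $n$ in slot $j$. The contexts of the other samples remain independent and uniform. Each falls into one of the at most $d$ occupied products with probability at most $dq$. Using Fact 1 again, except with total probability $2\cdot2^{-L}\le2N^{-3}$, the degree of $n$ is at most

$$6Sdq+L\le36S^2\mu q/N+6LSq+L .$$

Let $S\le\varepsilon K^{I-1}\sqrt{NK^I}/(I\ln N)$. Since $N\le K^I$, we have

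$$\frac{S^2\mu q}N\le\frac{e^4\varepsilon^2K}{(I\ln N)^2},\qquad Sq\le\frac{e^3\varepsilon K}{I\ln N},\qquad L\le\frac K{4I}.$$

For a small absolute constant $\varepsilon$, all degrees are thus smaller than $r$ with probability at least $1-2I/N^2>1/2$. Greedy colouring then succeeds. $\square$

We also need the coupon collector bound of [3, Theorem 2]. We repeat its argument in a form that allows slightly unequal classes.

**Lemma 2.** *Let $\Pi$ be balanced. Suppose that two classes $a,a'$ of some slot are distinguished by at most two choices of the other classes. Then $S^*(\Pi,g)\ge K^{I-1}N\ln(N)/33$.*

*Proof.* Call a token of class $a$ *free* if it never appears with a distinguishing context. Moving a free token to $a'$ gives a wrong compatible partition.

A token is free with probability $(1-p)^S\ge e^{-2pS}$, where $p\le\min(1,2eK^{1-I})/N$. Class $a$ has at least $N/(2K)\ge N^{1/3}$ tokens. For $S\le K^{I-1}N\ln(N)/33$, the number $Z$ of free tokens therefore satisfies $\mathbb EZ>1$. Two tokens are both free with probability $(1-2p)^S\le(1-p)^{2S}$, so $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$. Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2>1/2$. $\square$

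The lemma applies to the conjunction, and to $g_{\rm key}$ with the classes $1$ and $2$ of slot $2$.

## C Bounds for the Probability of Compatibility

Fix a competitor $\Pi'$. In each of its cells $A$, choose a most frequent value of $f$, and call the points with other values *minority points*. Let $q_A$ be the mass of $A$, and let $\varepsilon_A$ be the mass of its minority points.

**Lemma 3.** *If the number of samples is Poisson with mean $S/2$, then $\Pi'$ is compatible with probability at most*

$$\exp\Big(-\frac S{12}\sum_A\varepsilon_A\min(1,Sq_A/4)\Big).$$

*Proof.* Divide the labels occurring in $A$ into two groups by adding them one at a time to the lighter group. The two masses then differ by at most $q_A-\varepsilon_A$. Hence the lighter group has mass at least $\varepsilon_A/2$, and the heavier one at least $q_A/2$. Their sample counts are independent Poisson variables with means $x\le y$, where $x\ge S\varepsilon_A/4$ and $y\ge Sq_A/4$. We may assume $x>0$.

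Compatibility requires one of these counts to vanish. This has probability $e^{h(x)}$, where $h(u)=\ln(e^{-y}+(1-e^{-y})e^{-u})$. The function $h$ is convex, $h(0)=0$, and

$$h(y)=-y+\ln(2-e^{-y})\le-(y-1+e^{-y})\le-\tfrac13y\min(1,y).$$

Thus $h(x)\le\frac xyh(y)\le-\frac13x\min(1,y)$. Different cells are independent, which gives the claim. $\square$

Next we show that a wrong partition confuses many tokens inside large classes.

**Lemma 4.** *Let $\Pi$ be balanced. In slot $i$ there are at least $\Delta_i/16$ disjoint pairs of tokens with the following property. The two tokens lie in different classes of $\Pi_i$, but in a common class of $\Pi_i'$ of mass at least $1/(4K)$.*

*Proof.* Put $n_0=N/K$. Call a class of $\Pi_i'$ *large* if it has at least $n_0/4$ tokens, and *small* otherwise. For each large class $a$, let $\psi(a)$ be a true class with which it has the largest intersection. Let $M$ count the tokens that lie in a large class $a$ but outside $\psi(a)$.

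Suppose that $u$ true classes are missing from the image of $\psi$. Then there are at most $u$ small classes, and at most $u$ true classes have several preimages. The missing classes contain at least $un_0/2$ tokens. Each of these lies in a small class or is counted by $M$. Hence $un_0/2\le un_0/4+M$, that is, $un_0\le4M$.

Choose a permutation that sends one preimage of each $k$ in the image of $\psi$ to $k$. A token that is misclassified after this relabelling lies in a small class, is counted by $M$, or belongs to a true class with several preimages. Therefore

$$\Delta_i\le un_0/4+M+3un_0/2\le8M .$$

Within each large class, pair tokens from different true classes for as long as possible. The tokens left over in that class belong to a single true class. So at least $M$ tokens are paired in total. $\square$

For probability vectors $P_j,R_j$ on $\mathcal K$, where $1\le j\le I-1$, draw $c_j\sim P_j$ independently and set

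$$Y_j=P_j(c_j)+(K-1)R_j(c_j),\qquad Y=\prod_jY_j,\qquad\Phi(t)=\inf\mathbb E\min(1,tY). \tag{4}$$

The infimum is over all choices of these vectors.

**Proposition 1.** *Let $\Pi$ be balanced, let $g$ be separating, and put $t=S/(522K^I)$.*

*(a) If $t\Phi(t)\ge\Lambda$, then $S$ samples identify $\Pi$ with probability at least $1-N^{-I}$.*

*(b) If $\beta>0$ and $t\min(1,\beta t)\ge\Lambda$, then with probability at least $1-N^{-I}$ they exclude every wrong partition all of whose cells have mass at least $\beta K^{-I}$.*

*Proof.* Fix $\Pi'$ with $\Delta\ge1$, a slot $i$ with $\Delta_i=\Delta$, and the pairs from Lemma 4. Consider one pair $\{n,n'\}$. Since $g$ is separating, there is a product $X$ of $I-1$ true classes such that $f(n,y)\ne f(n',y)$ for all $y\in X$. The two points $(n,y)$ and $(n',y)$ lie in the same cell $A(y)$ of $\Pi'$, so at least one of them is a minority point. Different pairs and different contexts give different points. Hence

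$$\sum_A\varepsilon_A\min(1,Sq_A/4)\ge\frac1{eNK^{I-1}}\sum_{\text{pairs}}\mathbb E_y\min(1,Sq_{A(y)}/4), \tag{5}$$

where $y$ is uniform on the set $X$ belonging to the pair.

For $j\ne i$, the classes $c_j=\Pi_j'(y_j)$ are independent. Let $P_j$ be the law of $c_j$, and let $q_j$ be the vector of class masses of $\Pi_j'$. By balance, the vector $q_j-(1-1/I)P_j/K$ is nonnegative, and its entries sum to at least $(K-1)/K$. Normalizing it gives a probability vector $R_j$ with

$$q_j\ge\frac{1-1/I}K\big(P_j+(K-1)R_j\big).$$

Consequently $q_{A(y)}\ge Y/(4eK^I)$, and so $Sq_{A(y)}/4\ge tY$. Since $12\cdot16e\le522$, Lemma 3 and (5) show that the Poisson sample is compatible with $\Pi'$ with probability at most

$$\exp\big(-K\Delta\,t\Phi(t)/N\big)\le N^{-3I\Delta}.$$

In case (b) we have $Sq_{A(y)}/4\ge\beta t$, which gives the same final bound.

We finish with the union bound over distances used in [3]. Up to relabelling, at most $(NK)^{I\Delta}\le N^{3I\Delta/2}$ partitions have distance $\Delta$. Summing over $\Delta\ge1$ bounds the failure probability of the Poisson sample by $2N^{-3I/2}$. The failure probability is nonincreasing in the number of samples, and the Poisson sample has at most $S$ points with probability at least $1/2$. With exactly $S$ samples it is therefore at most $4N^{-3I/2}\le N^{-I}$. $\square$

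**Lemma 5.** *For $K\ge3$ we have $\mathbb EY_j^{-1/2}\le\sqrt{K-1}$. Consequently,*

$$\Phi(t)\ge\frac12\min\Big(1,\frac t{4(K-1)^{I-1}}\Big).$$

*Proof.* Put $m=K-1$. The expectation is convex in $R_j$, so we may assume that $R_j$ is a point mass at some $a$. Let $x=P_j(a)$. By the Cauchy–Schwarz inequality,

$$\mathbb EY_j^{-1/2}\le\frac x{\sqrt m}+\sum_{c\ne a}\sqrt{P_j(c)}\le\frac x{\sqrt m}+\sqrt{m(1-x)}\le\frac x{\sqrt m}+\sqrt m\Big(1-\frac x2\Big)\le\sqrt m .$$

The last step uses $m\ge2$. Independence and Markov's inequality now give $\mathbb P(Y\ge m^{1-I}/4)\ge1/2$. $\square$

## D Proofs for Two Classes

Throughout this appendix $K=2$.

**Lemma 6.** *For $\theta\in[0,1]$, the minimum defining $\gamma(\theta)$ is attained at some $x\in[1/4,1/2]$. Moreover, $2^{-\theta}\le\gamma(\theta)\le1$, $\gamma(\theta)\ge(7/8)^{(1+\theta)/2}$, and $\gamma(1)=7/8$.*

*Proof.* The case $\theta=0$ is immediate, so let $\theta>0$. Write $F(x)$ for the expression minimized in (2). We have $F(0)=1$ and $F(x)\ge x^{1+\theta}+(1-x)^{1+\theta}\ge2^{-\theta}$.

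The function $F$ is convex, because $x(1+x)^\theta=(1+x)^{1+\theta}-(1+x)^\theta$. The derivative $F'(1/4)$ has the sign of $(5/3)^\theta(1+\theta/5)-1-\theta$. This expression is convex in $\theta$ and vanishes at $0$ and $1$, so $F'(1/4)\le0$. Also $F'(1/2)\ge2^{-\theta}(3^\theta-1-\theta)\ge0$. This locates the minimum.

Put $a=1-\theta$ and let $x\le1/2$. Bernoulli's inequality $(1\pm x)^a\le1\pm ax$ gives

$$F(x)\ge\frac{x(1+x)}{1+ax}+\frac{(1-x)^2}{1-ax}=1-\frac{\theta x\,(1-(1+\theta)x)}{1-a^2x^2}.$$

The last numerator is at most $\theta/(4(1+\theta))$. Since $x\le1/(1+\theta)$, the denominator is at least $4\theta/(1+\theta)^2$. Thus $F(x)\ge1-(1+\theta)/16\ge(7/8)^{(1+\theta)/2}$. Equality holds at $\theta=1$ and $x=1/4$. $\square$

It follows that

$$(8/7)^{I/2}\le U(N)\le N(8/7)^{I/2},\qquad N\le U(N)\le\max(N,2^I). \tag{6}$$

*Proof of the upper bound in Theorem 3.* For $\theta\in[0,1]$, the expectation $\mathbb EY_j^\theta$ is concave in $R_j$. It is therefore smallest at a point mass, and so $\mathbb EY_j^\theta\ge\gamma(\theta)$.

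Put $W=\ln(tY)$, and let $\theta$ minimize $\mathbb Ee^{\theta W}$ over $[0,1]$. Let $\mathbb E^*$ be the expectation under the law with density proportional to $e^{\theta W}$. By minimality, $\mathbb E^*W$ is zero if $0<\theta<1$, nonnegative if $\theta=0$, and nonpositive if $\theta=1$. In each case the positive and negative parts of $W$ satisfy $\theta W_++(1-\theta)W_-\le|W-\mathbb E^*W|$. Jensen's inequality gives

$$\mathbb E\min(1,e^W)=\mathbb Ee^{\theta W}\cdot\mathbb E^*e^{-\theta W_+-(1-\theta)W_-}\ge t^\theta\gamma(\theta)^I\,e^{-\sqrt{\operatorname{Var}^*W}}.$$

The $Y_j$ remain independent under the tilted law. For a class $c$ with $P_j(c)>0$, put $y=P_j(c)+R_j(c)\le2$. Since $P_j(c)\le\min(1,y)$, we have $P_j(c)y^\theta\ln^2y\le1$. Hence $\mathbb E^*\ln^2Y_j\le2/\gamma(\theta)\le4$, and $\operatorname{Var}^*W\le4I$. We conclude that

$$\Phi(t)\ge e^{-2\sqrt I}\min_{0\le\theta\le1}t^\theta\gamma(\theta)^I .$$

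Proposition 1(a) thus applies once $t\ge e^{2\sqrt I}U(\Lambda)$. If $N\ge2^I$, then $U(\Lambda)=\Lambda=\frac32IN\ln N$ by (6). Otherwise $U(\Lambda)\le(\Lambda/N)U(N)\le\frac32I^2U(N)$. $\square$

*Proof of the lower bound in Theorem 3.* Let $\Pi$ be balanced and let $g$ be the conjunction. Call a sample *positive* if its label is $1$, and *negative* otherwise. For a large absolute constant $C_0$, put

$$S=\big\lfloor2^IU(N)e^{-C_0\sqrt I}\big\rfloor,\qquad t=S/2^I .$$

Lemma 2 supplies the term $2^IN\ln N$, and it proves the whole claim if $t\le N$. By (6) we may therefore assume $N<t\le2^I$. We show that $S$ samples fail to identify $\Pi$ with probability greater than $1/2$.

Let $\theta$ attain the maximum in (2), and let $x\in[1/4,1/2]$ attain $\gamma(\theta)$. For $\boldsymbol c\in\{0,1\}^I$ with $|\boldsymbol c|$ ones, define

$$P(\boldsymbol c)=x^{|\boldsymbol c|}(1-x)^{I-|\boldsymbol c|},\qquad Y(\boldsymbol c)=(1+x)^{|\boldsymbol c|}(1-x)^{I-|\boldsymbol c|}.$$

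Call $\boldsymbol c$ *heavy* if $tY(\boldsymbol c)>1$, and *light* otherwise. Put $\phi=t^\theta\gamma(\theta)^I$. The inequality $\min(1,u)\le u^\theta$, used as in [5], and the choice of $S$ give

$$\sum_{\text{heavy}}P(\boldsymbol c)+t\sum_{\text{light}}P(\boldsymbol c)Y(\boldsymbol c)\le\phi,\qquad t\phi\le Ne^{-C_0\sqrt I}. \tag{7}$$

*Case 1: $N\le e^{\sqrt I}$.* In each slot, move $\lceil x|\Pi_i^{-1}(0)|\rceil$ tokens from class $0$ to class $1$. This gives a wrong partition $\Pi'$. Since $N\ge4I$ and $x\ge1/4$, the moved tokens have mass at most $(1+3/I)x/2$. The cell $\boldsymbol c$ of $\Pi'$ therefore has mass at most $e^32^{-I}Y(\boldsymbol c)$. Its points with label $1$ have mass at most $e^32^{-I}P(\boldsymbol c)$.

A conflict requires a positive sample in a heavy cell, or a positive sample and a second sample in the same light cell. By (7), this has probability at most $e^6t\phi<1/2$.

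*Case 2: $N>e^{\sqrt I}$.* Put $d=20It/N$ and $h=\lceil5\sqrt I\rceil$. With probability greater than $1/2$, the data have the following two properties.

1. For every true cell, slot and token, at most $d$ samples lie in that cell and have that token in that slot.
2. Any two samples agree in fewer than $h$ slots.

Indeed, each count in the first property has mean at most $2et/N\le d/6$. By Fact 1, that property fails with probability at most $2^IIN2^{-20I}\le2^{-17I}$. The second fails with probability at most $S^22^IN^{-h}\le32^Ie^{-5I}<0.05$. Fix data with both properties. In particular, every true cell contains at most $Nd$ samples.

Now construct $\Pi'$ at random. In every slot, move each token of class $0$ to class $1$ independently with probability $x$. For a positive sample $s$, let $B_s$ be the event that $s$ lies in a heavy cell of $\Pi'$. For a positive $s$ and a negative $s'$, let $B_{s,s'}$ be the event that both lie in the same light cell. If none of these events occurs, $\Pi'$ is compatible. By (7), $\mathbb P(B_s)\le\phi$.

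Let $T(\boldsymbol c\mid\boldsymbol k)$ be the probability that a given point of the true cell $\boldsymbol k$ lands in the cell $\boldsymbol c$ of $\Pi'$. Then $\sum_{\boldsymbol k}T(\boldsymbol c\mid\boldsymbol k)=Y(\boldsymbol c)$. Put $w_{\boldsymbol k}=\sum_{\text{light}}P(\boldsymbol c)T(\boldsymbol c\mid\boldsymbol k)$, so that $\sum_{\boldsymbol k}w_{\boldsymbol k}\le\phi/t$ by (7). If $s'$ lies in the true cell $\boldsymbol k$, then

$$\mathbb P(B_{s,s'})\le4^hw_{\boldsymbol k}.$$

This holds because each token shared by $s$ and $s'$ removes one factor $x$ or $1-x$ from $P(\boldsymbol c)T(\boldsymbol c\mid\boldsymbol k)$, and each such factor is at least $1/4$.

Fix a token in one slot and sum the probabilities of the events that involve it. The events $B_s$ contribute at most $d\phi$. The events $B_{s,s'}$ in which the token occurs in $s$ contribute at most $d\cdot Nd\cdot4^h\phi/t$. The same bound holds for those in which it occurs in $s'$. For large $C_0$, the total is at most

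$$3\cdot4^hNd^2\phi/t=1200\,I^24^h\,t\phi/N\le\frac1{100I}.$$

Each event depends on at most $2I$ tokens. Put $z_B=2\mathbb P(B)$. The product of $1-z_{B'}$ over the events $B'$ that share a token with $B$ is at least $1-4I/(100I)\ge1/2$. Hence Fact 2 applies. Every event involves a token of slot $1$, so $\sum_B\mathbb P(B)\le N/(100I)$. The probability that no event occurs is therefore at least

$$\prod_B(1-z_B)\ge\exp\Big(-4\sum_B\mathbb P(B)\Big)\ge e^{-N/50}.$$

The probability that no token moves is at most $(3/4)^{N/4}<e^{-N/50}$. So some outcome avoids all the events and moves at least one token. This outcome is a wrong compatible partition. $\square$

## E Proofs of the Remaining Results

*Proof of Theorem 1.* By Lemma 5, Proposition 1(a) applies once $t\ge\max\big(2\Lambda,\sqrt{8\Lambda(K-1)^{I-1}}\big)$. Thus identification has probability at least $1-N^{-I}$ whenever

$$S\ge CK^{I-1}\Big(IN\ln N+\sqrt{I\ln N}\,\sqrt{N(K-1)^I}\Big). \tag{8}$$

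This proves the upper bound.

For the lower bound, Lemma 2 applied to $g_{\rm key}$ covers the first term of $\Sigma$. It covers the second term as well if $N>K^I$. If $N\le K^I$ and $K\ge20I\ln N$, the second term follows from Lemma 1. If $K<20I\ln N$, then Theorem 2 with $\varepsilon=1/2$ gives

$$S^*(N,K,I)\ge\frac{K^{I-1}\sqrt{N(K-1)^I}}{14\sqrt I\,K(K-1)}\ge\frac{K^{I-1}\sqrt{N(K-1)^I}}{C(I\ln N)^{5/2}}.\qquad\square$$

*Proof of Corollary 1.* For fixed $a>1$, a random partition is balanced with probability tending to one as $I\to\infty$, uniformly over $N\ge a^I$.

If $N\ge((K-1)/16)^I$, then $\sqrt{N(K-1)^I}\le4^IN$. The right-hand side of (8) is then at most $C\big(4^{-I}+(I\ln N)^{-1/2}\big)S_0$. Hence $N_0(I)\le\lceil((K-1)/16)^I\rceil$ for large $I$.

Conversely, let $N=\lceil a^I\rceil$ with $1<a<(K-1)/16$. Then

$$\frac{\lceil S_0\rceil}{\sqrt{N/I}\,(K\sqrt{K-1})^{I-2}}=O_K\Big(I^{5/2}\Big(\frac{16a}{K-1}\Big)^{I/2}\Big)\longrightarrow0 .$$

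By Theorem 2, the probability of identification for $g_{\rm key}$ tends to $0$, which is less than $1-2e^{-\eta}$. So $N_0(I)>a^I$ for large $I$. $\square$

*Proof of Corollary 2.* For $K\ge3$ this follows from Theorem 1. For $K=2$ it follows from Theorem 3 and (6). $\square$

*Proof of Theorem 4.* For part (a), apply Proposition 1(b) with $\beta=1/4$. The assumption on $S$ gives $t\ge\Lambda\ge4$.

For the upper bound in part (b), take $\beta=2^{-I}$. Then $t\ge\max(\Lambda,\sqrt{2^I\Lambda})$ suffices, and $\Lambda=e^{o(I)}$.

For the lower bound, take $g=g_{\rm key}$ and $\Pi_1'=\Pi_1$. In every other slot, halve class $0$ and merge classes $1$ and $2$. This is an admissible wrong competitor. The points with label $1$ have total mass at most $IK^{1-I}$. Each of them lies in a cell of $\Pi'$ of mass at most $\frac1K\cdot\frac2K\cdot(2K)^{2-I}=8(2K)^{-I}$. A conflict therefore has probability at most $8IKS^2(2K^2)^{-I}$. This is less than $1/2$ for $S<(\sqrt2K)^I/(4\sqrt{IK})$. $\square$

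## F Probabilistic Tools

**Fact 1** (Chernoff bound, [7, Theorem 4.4]). *If $Z$ is a sum of independent Bernoulli variables and $R\ge6\,\mathbb EZ$, then $\mathbb P(Z\ge R)\le2^{-R}$.*

**Fact 2** (Lovász local lemma, [1, Lemma 5.1.1]). *Consider finitely many events, each determined by some members of a family of independent random variables. Write $B'\sim B$ if the distinct events $B$ and $B'$ share a variable. Suppose that numbers $z_B\in[0,1)$ satisfy $\mathbb P(B)\le z_B\prod_{B'\sim B}(1-z_{B'})$ for all $B$. Then none of the events occurs with probability at least $\prod_B(1-z_B)$.*
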